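\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress,numbers]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\def\ol{\overline}
\def\E{{\rm E}}
\def\esd{{\rm ESD}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\begin{document}

\title[Absolute continuity from a rank one identity]{A rank one proof of two absolute continuity theorems in free probability and random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives short proofs of two theorems of Chakrabarty and Hazra. The first says that the free multiplicative convolution of the semicircle law with a probability measure on $[\delta,\infty)$, $\delta>0$, is absolutely continuous; the argument covers every probability measure on $[0,\infty)$ with no atom at zero. The second says that the limiting spectral distribution of a symmetrized stationary Gaussian field is absolutely continuous if the symmetrized spectral density is bounded away from zero. Both are deduced, with explicit bounds, by compressing a rank one identity between two spectral projections. No analytic transform or moment asymptotics is needed.
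\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\mu$ be a probability measure on $[0,\infty)$, and write
\[
 \mu_s(dx):=\frac1{2\pi}\sqrt{4-x^2}\,\one(|x|\le2)\,dx
\]
for the semicircle law. Take free self-adjoint variables $a$ and $s$, affiliated to a tracial $W^*$-probability space, with laws $\mu$ and $\mu_s$. The law of $a^{1/2}sa^{1/2}$ is the free multiplicative convolution $\mu\boxtimes\mu_s$, and that of $a+s$ is the free additive convolution $\mu\boxplus\mu_s$; see \citet{bv}. By a theorem of \citet{biane}, additive convolution with $\mu_s$ always produces an absolutely continuous law. \citet{ch} raised the corresponding question for products.

\begin{question}\label{q1}
 For which $\mu$ does $\mu\boxtimes\mu_s$ have a density?
\end{question}

Theorem 1.1 of \cite{ch} says that it does if $\mu$ has finite mean and $\mu([\delta,\infty))=1$ for some $\delta>0$. \citet{chak} removed the assumption on the mean. Both papers use random matrix limits to split off a free semicircular summand, so that Biane's theorem applies. A general Lebesgue decomposition of free multiplicative convolutions was later obtained by \citet{ji} on the half line, and by \citet{ahk} when one factor lives on $\bbr$. It rests on the boundary behaviour of subordination functions, and Theorem 1.9 of \cite{ahk} shows that the exact answer to Question \ref{q1} is $\mu(\{0\})=0$.

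We prove the following inequality directly. It contains Theorem 1.1 of \cite{ch}. Throughout, $|A|$ is the Lebesgue measure of $A$.

\begin{theorem}\label{t1}
 For every probability measure $\mu$ on $[0,\infty)$, every $\delta>0$ and every Borel set $A\subset\bbr$,
 \begin{equation}\label{t1.claim}
  (\mu\boxtimes\mu_s)(A)\le\frac{|A|}\delta+\mu([0,\delta))\,.
 \end{equation}
 In particular, $\mu\boxtimes\mu_s$ is absolutely continuous if $\mu(\{0\})=0$, and its density is at most $1/\delta$ if $\mu([\delta,\infty))=1$.
\end{theorem}

The other question of \cite{ch} concerns matrices with dependent entries. Fix an integrable $f\ge0$ on $[-\pi,\pi]^2$ with $f(-x,-y)=f(x,y)$. Let $(G_{i,j}:i,j\in\bbz)$ be the real centered stationary Gaussian field with spectral density $f$, so that
\[
 \E\left(G_{i,j}G_{i+u,j+v}\right)=\int_{[-\pi,\pi]^2}e^{\iota(ux+vy)}f(x,y)\,dx\,dy\,,
\]
where $\iota=\sqrt{-1}$, and put
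\[
 \ol G_N(i,j):=(G_{i,j}+G_{j,i})/\sqrt N,\quad1\le i,j\le N\,.
\]
The empirical spectral distribution $\esd(\ol G_N)$ gives mass $1/N$ to each eigenvalue; eigenvalues are always counted with multiplicity. It converges weakly in probability to a non-random probability measure $\nu_f$, by Theorem 2.1 of \citet{chs}. That result serves here only to define $\nu_f$.

\begin{question}\label{q2}
 For which $f$ does $\nu_f$ have a density?
\end{question}

The next statement is Theorem 1.2 of \cite{ch}, with a bound on the density added.

\begin{theorem}\label{t2}
 Suppose that
 \[
  c:=\essinf_{(x,y)\in[-\pi,\pi]^2}\left[f(x,y)+f(y,x)\right]>0\,.
 \]
 Then $\nu_f$ is absolutely continuous, with density at most $1/(2\pi\sqrt c)$.
\end{theorem}

The proof in \cite{ch} splits off white noise from the field. It then uses convergence of moments, asymptotic freeness, approximation by trigonometric polynomials and Biane's theorem. We keep only the splitting. Later work offers two other routes. One is the equation for the Stieltjes transform of $\nu_f$ due to \citet{pp}, whose derivation needs a limit theorem for short range fields and an approximation argument. The other is the Wegner estimate of \citet{apsss} for Gaussian perturbations of a matrix, proved by Fourier analysis of a ratio of quadratic forms. Allowing a bounded additive error in that estimate costs nothing in the limit, and reduces its proof to the few lines of Lemma \ref{l2}.

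The two theorems have a common source, Lemma \ref{l1}: if an operator intertwines two self-adjoint operators up to a rank one error, then the spectral projections of a short interval make that error small. For Theorem \ref{t2} the intertwiner deletes a coordinate, and for Theorem \ref{t1} it is the right shift on a Fock space.

These tools have antecedents. Lemma \ref{l1} is a two-operator form of the estimate behind the Putnam--Kato theorem on positive commutators; see \citet{putnam}. Counting eigenvalues through minors and interlacing follows Theorem 2.1 of \citet{esy}. Here Lemma \ref{l1} replaces their resolvent formula, and one chi-square moment replaces their large deviation bound. The Fock space model is of a standard kind (see \citet{shl}), and the right shift is a dual operator in the sense of \citet{voi}. The closest precedent for its use is Theorem 13 of \citet{cs}, which gives absolute continuity of non-constant self-adjoint monomials. That theorem assumes a dual operator for every variable, and relies on trace norm perturbation theory. We need a dual operator for $s$ alone, so $\mu$ may be singular or atomic.

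Section \ref{sec:proof} contains the proofs. The four textbook facts quoted in them are stated in Section \ref{sec:appendix}.

\section{Proofs}\label{sec:proof}

For vectors $u$ and $v$, let $uv^*$ be the operator $\xi\mapsto\langle\xi,v\rangle u$, whose norm is $\|u\|\|v\|$. The spectral projection of a self-adjoint operator $X$ for a Borel set $A$ is written $\one_A(X)$.

\begin{lemma}\label{l1}
 Let $X$ and $Y$ be bounded self-adjoint operators on Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. Suppose that $T:\mathcal H_1\to\mathcal H_2$ satisfies $\|T\|\le1$ and
 \[
  TX-YT=uv^*
 \]
 for some $u\in\mathcal H_2$ and $v\in\mathcal H_1$. Then, for every bounded interval $I$,
 \[
  \|\one_I(Y)u\|\,\|\one_I(X)v\|\le|I|\,.
 \]
\end{lemma}

\begin{proof}
 Let $P:=\one_I(X)$ and $Q:=\one_I(Y)$, and let $t$ be the midpoint of $I$. Then
 \[
  (Qu)(Pv)^*=QT(X-t)P-Q(Y-t)TP\,,
 \]
 and both $(X-t)P$ and $Q(Y-t)$ have norm at most $|I|/2$.
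\end{proof}

From here on, the proofs of the two theorems are independent of each other. We begin with Theorem \ref{t2}, which comes from a bound at fixed $N$.

\begin{lemma}\label{l2}
 Let $N\ge2$ and $\sigma>0$, and let $B$ and $W$ be independent real symmetric $N\times N$ random matrices. Assume that $(W(i,j):i\le j)$ are independent, and that $W(i,j)$ is centered Gaussian with variance $\sigma^2/N$ for $i<j$. Then the number $M$ of eigenvalues of $H:=B+W$ in a bounded interval $I$ satisfies
 \[
  \E(M)\le\frac{N|I|}\sigma+4\,.
 \]
\end{lemma}

\begin{proof}
 Fix $i$, let $e_i$ be the $i$-th standard basis vector, and let $T:\bbr^N\to\bbr^{N-1}$ delete the $i$-th coordinate. Since $T^*T=1-e_ie_i^*$, the minor $H':=THT^*$ satisfies
 \[
  TH-H'T=(b+w)e_i^*\,,\quad\text{where }b:=TBe_i,\ w:=TWe_i\,.
 \]
 With $P:=\one_I(H)$ and $Q:=\one_I(H')$, Lemma \ref{l1} gives
 \begin{equation}\label{l2.eq1}
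  P(i,i)\,\|Q(b+w)\|^2\le|I|^2\,.
 \end{equation}

 Let $\Pi$ be the orthogonal projection onto the space of vectors in the range of $Q$ that are orthogonal to $b$, and let $d$ be its rank. Then
 \[
  \|Q(b+w)\|\ge\|\Pi(b+w)\|=\|\Pi w\|\,.
 \]
 By interlacing (Fact \ref{f1}), $Q$ has rank at least $M-1$, so $d\ge M-2$. Moreover, $\Pi$ is a function of $(B,H')$, which is independent of $w$. Conditionally on $(B,H')$, the variable $N\|\Pi w\|^2/\sigma^2$ is therefore chi-square with $d$ degrees of freedom.

 If $d\le2$, then $(M-4)P(i,i)\le0$. If $d\ge3$, then \eqref{l2.eq1} shows that almost surely
 \[
  (M-4)P(i,i)\le|I|^2\,\frac{d-2}{\|\Pi w\|^2}\,,
 \]
 and by Fact \ref{f2} the right side has conditional mean $N|I|^2/\sigma^2$. Hence
 \[
  \E\left[(M-4)P(i,i)\right]\le N|I|^2/\sigma^2\,.
 \]
 Sum over $i$, using $\Tr P=M$. With $m:=\E(M)$, Jensen's inequality gives
 \[
  m(m-4)\le\E\left[M(M-4)\right]\le(N|I|/\sigma)^2\,,
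 \]
 and so $m-4\le N|I|/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
 Expanding the product shows that
 \[
  N\,\E\left[\ol G_N(i,j)\ol G_N(k,l)\right]=S(k-i,l-j)+S(l-i,k-j)\,,
 \]
 where
 \[
  S(u,v):=\int_{[-\pi,\pi]^2}e^{\iota(ux+vy)}\left[f(x,y)+f(y,x)\right]dx\,dy\,.
 \]
 Thus the law of the Gaussian matrix $\ol G_N$ does not change when $f$ is replaced by $\frac12[f(x,y)+f(y,x)]$, and we may assume that $f\ge c/2$ almost everywhere.

 Realize $G$ as the sum of independent centered Gaussian fields with spectral densities $f-c/2$ and $c/2$. The second field is i.i.d.\ with variance $2\pi^2c$. Accordingly, $\ol G_N=B+W$ as in Lemma \ref{l2}, with $\sigma^2=4\pi^2c$. The mean of $\esd(\ol G_N)$ converges weakly to $\nu_f$, by bounded convergence. So for every bounded open interval $I$,
 \[
  \nu_f(I)\le\liminf_{N\to\infty}\E\left[\esd(\ol G_N)(I)\right]\le\frac{|I|}{2\pi\sqrt c}\,.
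 \]
 Covering by open intervals extends this bound to all Borel sets.
\end{proof}

The counterpart of Lemma \ref{l2} for Theorem \ref{t1} is the following weighted bound, in which $a$ need not be bounded away from zero.

\begin{prop}\label{p1}
 Let $a\ge0$ and $s$ be bounded free self-adjoint variables in a tracial $W^*$-probability space $(\mathcal A,\tau)$, with laws $\mu$ and $\mu_s$, and let $X:=a^{1/2}sa^{1/2}$. Then, for every Borel set $A\subset\bbr$,
 \begin{equation}\label{p1.claim}
  \tau\left(a^{1/2}\one_A(X)a^{1/2}\right)\le|A|\,.
 \end{equation}
\end{prop}

\begin{proof}
 The left side is a compactly supported measure in $A$. Its moments are mixed moments of $a^{1/2}$ and $s$, so it can be computed in any model of a free pair with the given laws. We use the space
 \[
  \mathcal H:=\bigoplus_{n\ge1}L^2(\mu)^{\otimes n}
 \]
 with the state $\langle\,\cdot\,\Omega,\Omega\rangle$, where $\Omega$ is the constant function $1$ in the summand $L^2(\mu)$. Let $a$ multiply the first tensor factor by the function $x\mapsto x$. Then $\varphi(a)$ multiplies that factor by $\varphi$, and $a$ has law $\mu$. Define two isometries and a self-adjoint operator by
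 \[
  L\xi:=1\otimes\xi,\qquad R\xi:=\xi\otimes1,\qquad s:=L+L^*\,.
 \]
 Here $L^*$ vanishes on $L^2(\mu)$, and $L^*(\varphi\otimes\xi)=\left(\int\varphi\,d\mu\right)\xi$ for $\varphi\in L^2(\mu)$ and $\xi\in\mathcal H$.

 For completeness, we check that this is a model. Let $U_k$ be the Chebyshev polynomials of Fact \ref{f3}. Their recursion and $L^*L=1$ give
 \[
  U_k(s)\xi=L^k\xi\quad\text{whenever }L^*\xi=0\,.
 \]
 Taking $\xi=\Omega$ gives $\langle U_k(s)\Omega,\Omega\rangle=0$ for $k\ge1$, so $s$ has law $\mu_s$. Now apply to $\Omega$ an alternating product of factors $\varphi(a)$, with $\varphi$ bounded and $\int\varphi\,d\mu=0$, and $U_k(s)$, with $k\ge1$. Each $\varphi(a)$ replaces a leading $1$ by $\varphi$, producing a tensor killed by $L^*$. Each $U_k(s)$ meets a tensor killed by $L^*$, and so prefixes $k$ ones. The result is either a single $\varphi$ or a tensor of length at least two, and both are orthogonal to $\Omega$. Hence $a$ and $s$ are free.

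 The shift $R$ commutes with $a^{1/2}$ and with $L$. It also commutes with $L^*$ on tensors of length at least two, whereas $(L^*R-RL^*)\varphi=\langle\varphi,\Omega\rangle\Omega$ for $\varphi\in L^2(\mu)$. Thus $sR-Rs=\Omega\Omega^*$, and
 \[
  RX-XR=-vv^*\,,\quad\text{where }v:=a^{1/2}\Omega\,.
 \]
 Lemma \ref{l1} gives $\|\one_I(X)v\|^2\le|I|$. This is \eqref{p1.claim} for bounded intervals, and the general case follows by covering.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
 Suppose first that $\mu$ has compact support, and take $a$, $X$ and $\tau$ as in the statement of Proposition \ref{p1}. Put $P:=\one_A(X)$ and $q:=\one_{[0,\delta)}(a)$. Since $1\le a/\delta+q$ and $\tau$ is a trace,
 \begin{align*}
  \tau(P)&\le\frac1\delta\tau(PaP)+\tau(PqP)\\
  &=\frac1\delta\tau\left(a^{1/2}Pa^{1/2}\right)+\tau(qPq)\le\frac{|A|}\delta+\tau(q)\,.
 \end{align*}
 This is \eqref{t1.claim}.

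 For general $\mu$, let $\mu_n$ be its image under $x\mapsto\min(x,n)$, where $n\ge\delta$. Then $\mu_n\to\mu$ weakly and $\mu_n([0,\delta))=\mu([0,\delta))$. By Fact \ref{f4}, for open $A$,
 \[
  (\mu\boxtimes\mu_s)(A)\le\liminf_{n\to\infty}\,(\mu_n\boxtimes\mu_s)(A)\le\frac{|A|}\delta+\mu([0,\delta))\,.
 \]
 Outer regularity of Lebesgue measure gives \eqref{t1.claim} for all Borel sets. Finally, if $|A|=0$, then letting $\delta\downarrow0$ yields $(\mu\boxtimes\mu_s)(A)\le\mu(\{0\})$.
\end{proof}

\begin{remark}
 The condition $\mu(\{0\})=0$ is necessary for absolute continuity in Theorem \ref{t1}, because the kernel of $a^{1/2}sa^{1/2}$ contains that of $a$.
\end{remark}

\begin{remark}
 The density bounds in both theorems are within a factor $\pi$ of the best possible. If $\mu$ is the point mass at $\delta$, or if $f\equiv c/2$, then the law in question is a dilated semicircle law, with maximal density $1/(\pi\delta)$ or $1/(2\pi^2\sqrt c)$ respectively.
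\end{remark}

\section{Appendix}\label{sec:appendix}

Here are the standard facts quoted above. The first two are used for Theorem \ref{t2}, and the last two for Theorem \ref{t1}.

\begin{fact}[Cauchy interlacing]\label{f1}
 Let a real symmetric matrix have eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let $\lambda'_1\le\dots\le\lambda'_{N-1}$ be those of the minor obtained by deleting its $i$-th row and column. Then $\lambda_k\le\lambda'_k\le\lambda_{k+1}$ for $1\le k<N$. So an interval containing $M$ eigenvalues of the matrix contains at least $M-1$ eigenvalues of the minor.
\end{fact}

\begin{fact}\label{f2}
 If $Z$ is chi-square with $d\ge3$ degrees of freedom, then
 \[
  \E(1/Z)=\frac{\Gamma(d/2-1)}{2\,\Gamma(d/2)}=\frac1{d-2}\,.
 \]
\end{fact}

\begin{fact}\label{f3}
 The polynomials given by $U_0(x)=1$, $U_1(x)=x$ and $U_{k+1}(x)=xU_k(x)-U_{k-1}(x)$ are orthonormal in $L^2(\mu_s)$. In particular, $(U_k:k\ge1)$ spans the space of polynomials with mean zero under $\mu_s$.
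\end{fact}

The last fact is a case of Corollary 5.3.35 of \citet{agz}. It is needed only when $\mu$ has unbounded support.

\begin{fact}\label{f4}
 If $\mu_n$ and $\mu$ are probability measures on $[0,\infty)$ and $\mu_n\to\mu$ weakly, then $\mu_n\boxtimes\mu_s\to\mu\boxtimes\mu_s$ weakly.
\end{fact}

\end{document}
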